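# The Base Learner Determines the Dynamic Regret of Follow-the-Leading-History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baby, Hasson and Wang (2021) bound the dynamic regret of Follow-the-Leading-History (FLH) by $\tilde O(\sqrt{TV_T})$ for strongly convex losses and $\tilde O(\sqrt{dTV_T})$ for exp-concave losses, using only the static regret of the base learner. We ask whether base learners with the same static regret are interchangeable, and show that they are not. Neither rate can be improved by *any* base learner that ignores the order of past losses, a class that contains follow-the-leader and continuous exponential weights. With Online Gradient Descent, on the other hand, unmodified FLH attains the minimax rate $\tilde\Theta(T^{1/3}V_T^{2/3})$ on every convex decision set, without smoothness. With Online Newton Step its rate is $\tilde\Theta(d^{2/3}T^{1/3}V_T^{2/3})$. Capping the eigenvalues of the Newton matrix lowers this to the minimax rate $\tilde\Theta(d^{1/3}T^{1/3}V_T^{2/3})$.

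## 1 Introduction

In Online Convex Optimization, a learner picks $x_t$ from a compact convex set $\mathcal D\subset\mathbb R^d$ in each of $T$ rounds and then observes a convex loss $f_t$. When the environment changes, it is natural to compare the learner with a sequence $z_1,\dots,z_T\in\mathcal D$. The *dynamic regret* (Zinkevich, 2003) and the *path variation* are

$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big),\qquad V_T=\sum_{t=2}^T\|z_t-z_{t-1}\|.$$

An algorithm is *Strongly Adaptive* (SA) if its static regret is near optimal on every time interval (Daniely et al., 2015). For curved losses the standard example is FLH (Hazan and Seshadhri, 2007). It starts a new copy of a base learner in each round and averages the copies with exponential weights.

Baby, Hasson and Wang (2021) run FLH with Online Gradient Descent (OGD) and Online Newton Step (ONS), and prove the square-root rates quoted above. Their argument works equally well for follow-the-leader (FTL) and for exponentially weighted online optimization (EWOO), which have static regret of the same order. This suggests a question:

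> Does the dynamic regret of FLH depend on its base learner only through the static regret?

A small example shows what is at stake. For the losses $\frac12\|x-y_t\|^2$, with $\Pi$ the projection onto $\mathcal D$, FTL and OGD predict

$$x_{n+1}=\Pi\Big(\frac{y_1+\dots+y_n}{n}\Big)\qquad\text{and}\qquad x_{n+1}=\Pi\Big(\frac{(n-1)x_n+y_n}{n}\Big),$$

respectively. Without the projection they are the same algorithm. We show that on a fixed set in $\mathbb R^3$ with $V_T\le1$, FLH has regret $\Omega(\sqrt T)$ with the first and $\tilde O(T^{1/3})$ with the second.

The table gives the worst-case dynamic regret of FLH. Every entry is tight up to logarithmic factors in the parameter ranges stated in the theorems.

| Base learner | Strongly convex | Exp-concave |
|---|---|---|
| FTL, EWOO (no order-oblivious learner does better) | $\sqrt{TV_T}$ | $\sqrt{dTV_T}$ |
| OGD, ONS | $T^{1/3}V_T^{2/3}$ | $d^{2/3}T^{1/3}V_T^{2/3}$ |
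| Capped ONS | | $d^{1/3}T^{1/3}V_T^{2/3}$ |

Our contributions are as follows.

- We prove the square-root lower bounds for every base learner that is invariant under permutations of its past losses (Theorems 9 and 12). The strongly convex bound covers the whole range $1/T\lesssim V_T\le T$.
- We show that the two algorithms of Baby, Hasson and Wang have the optimal dependence on $T$ and $V_T$ as they stand (Theorems 2 and 6). They need no surrogate losses, enlarged domain or smoothness.
- We show that the factor $d^{2/3}$ is unavoidable for FLH with ONS (Theorem 13), and that a one-line change to ONS gives the optimal $d^{1/3}$ (Theorem 6).

Section 2 discusses related work and Section 3 collects preliminaries. Section 4 contains the upper bounds, and Sections 5 and 6 the lower bounds. Proofs not given in the text are in the Appendix.

## 2 Related Work

The minimax rate $T^{1/3}V_T^{2/3}$ for curved losses is due to Baby and Wang (2021), who allow improper predictions. Baby and Wang (2022) attain it with FLH and OGD for univariate squared losses, and extend it to strongly convex losses through coordinatewise surrogates and a reduction to a box. Their exp-concave result requires a box as the decision set.

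Later work handles general sets with new algorithms. Zhang, Zhao and Sugiyama (2025) obtain the dimension factor $d$ for exp-concave losses. The reductions of Y. Wang et al. (2026) and of Wang, Zhao and Zhou (2026) obtain $d^{2/3}$, and are dimension-free for strongly convex losses. The best bound we know of is

$$O\big(d\log^2T+(dTV_T^2\log^4T)^{1/3}\big),$$

due to Li et al. (2026). They also prove that, for $T\gtrsim d^2$, every algorithm suffers $\Omega(d+\min\{(dTV_T^2)^{1/3},\sqrt{TV_T},T\})$. These results leave open how plain FLH behaves on a general set.

Our upper bounds use two devices that appear in Li et al.: charging movement to the square root of a potential, and letting stretches of negative regret pay for restarts. The second has a precursor in the work of Baby and Wang. Li et al. apply them to specially designed Gaussian learners, and we show that ordinary OGD and ONS already support them. Our eigenvalue cap corresponds to their covariance floor. We tie it to the learner's age, which removes their grid of scales.

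On the negative side, Wang, Zhao and Zhou (2026) construct a decision sequence with bounded interval regret and dynamic regret $\Omega(T^{2/5}V_T^{3/5})$. Our lower bounds concern FLH itself and reach the exponent $1/2$. Jacobsen and Cutkosky (2022) prove lower bounds for a single learner of follow-the-regularized-leader type on linear losses; see also Mhaisen and Iosifidis (2025) on lazy and greedy updates. Here the losses are curved, and copies with all start times are aggregated.

## 3 Preliminaries

We assume that each $f_t$ has a subgradient of norm at most $G$ at every point of $\mathcal D$, and that the learners use these subgradients. The diameter of $\mathcal D$ is at most $D$, and $T\ge2$.

A loss $f$ is *$H$-strongly convex* if $f(u)\ge f(x)+\langle g,u-x\rangle+\frac H2\|u-x\|^2$ for every subgradient $g$ at $x$. It is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. We use two standard facts (Hazan et al., 2007). An $H$-strongly convex loss is $H/G^2$-exp-concave. An $\alpha$-exp-concave loss satisfies

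$$f(u)\ge f(x)+\langle g,u-x\rangle+\frac\gamma2\langle g,u-x\rangle^2,\qquad \gamma=\frac12\min\Big\{\frac1{4GD},\alpha\Big\}.\tag{1}$$

The base learner $E^j$ starts in round $j$. Its prediction $x_t^j\in\mathcal D$ is a function of $f_j,\dots,f_{t-1}$.

> **FLH with learning rate $\zeta$.** Set $v_1^1=1$. In round $t$, play $x_t=\sum_{j\le t}v_t^jx_t^j$ and update
> $$v_{t+1}^j=\frac t{t+1}\cdot\frac{v_t^je^{-\zeta f_t(x_t^j)}}{\sum_{i\le t}v_t^ie^{-\zeta f_t(x_t^i)}}\quad(j\le t),\qquad v_{t+1}^{t+1}=\frac1{t+1}.$$

Given a comparator sequence, write

$$\ell_t^j=f_t(x_t^j)-f_t(z_t),\qquad Z_t=\sum_{j\le t}v_t^je^{-\zeta\ell_t^j},\qquad R[a,b]=\sum_{t=a}^b\big(f_t(x_t)-f_t(z_t)\big).$$

The next proposition records known properties of FLH (Hazan and Seshadhri, 2007; Adamskiy et al., 2016) in the form we need.

**Proposition 1.** *Let $1\le a\le b\le T$.*

1. *If the losses are $\zeta$-exp-concave, then $R[a,b]\le\zeta^{-1}\log T+\sum_{t=a}^b\ell_t^a$.*
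2. *Let $J_a\sim v_a$. For $t>a$, independently set $J_t=t$ with probability $1/t$ (a jump), and $J_t=J_{t-1}$ otherwise. Then*
$$\prod_{t=a}^bZ_t=\mathbb E_J\exp\Big(-\zeta\sum_{t=a}^b\ell_t^{J_t}\Big),$$
*and the probability of no jump in $(a,b]$ is $a/b$.*

## 4 Dynamic regret with OGD and ONS as base learners

For a learner started in round $a$, we write $n=t-a+1$ for its age and $g_t$ for its subgradient at $x_t^a$.

### 4.1 Strongly convex losses

**Theorem 2.** *For $H$-strongly convex losses, run FLH with $\zeta=H/G^2$ and OGD base learners $x_{t+1}^a=\Pi(x_t^a-g_t/(Hn))$. Then every comparator sequence satisfies*

$$R_T\le\frac{9G^2}H\log(eT)+13\Big(\frac{G^4}H\,TV_T^2\log^2(eT)\Big)^{1/3}.$$

The proof uses the following property of the base learner.

**Definition 3.** A base learner has a *$(\rho,\mu_0,\mu)$-potential* if, for every start time $a$ and loss sequence, there are functions $\Phi_t:\mathcal D\to[0,\infty)$ and numbers $\beta_t\ge0$ such that:

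- (P1) $f_t(x_t^a)-f_t(u)\le\Phi_{t-1}(u)-\Phi_t(u)+\beta_t$ for all $t\ge a$ and $u\in\mathcal D$;
- (P2) $\sup_u\Phi_{a-1}(u)+\sum_{t=a}^T\beta_t\le\rho$;
- (P3) $\sqrt{\Phi_t}$ is $\sqrt{\mu_0+\mu n}$-Lipschitz.

Conditions (P1) and (P2) give static regret $\rho$. Condition (P3) is the additional ingredient.

**Lemma 4.** *Suppose the losses are $\zeta$-exp-concave and the base learner has a $(\rho,\mu_0,\mu)$-potential. Let $\Lambda\ge\rho+\zeta^{-1}\log T$. On every interval $[r,b]$,*

$$R[r,b]\le\Big(\sqrt\Lambda+\sqrt{\mu_0+\mu(b-r)}\sum_{t=r+1}^b\|z_t-z_{t-1}\|\Big)^2.$$

**Lemma 5.** *Under the same assumptions,*

$$R_T\le6\Lambda+12\max\Big\{(\mu\Lambda^2TV_T^2)^{1/3},\;V_T\sqrt{\mu_0\Lambda}\Big\}.$$

**Proof of Theorem 2.** Projection does not increase the distance to $u\in\mathcal D$, so

$$\langle g_t,x_t^a-u\rangle\le\frac{Hn}2\big(\|x_t^a-u\|^2-\|x_{t+1}^a-u\|^2\big)+\frac{G^2}{2Hn}.$$

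Subtract $\frac H2\|x_t^a-u\|^2$ from both sides and use strong convexity. This gives (P1) with

$$\Phi_t(u)=\frac{Hn}2\|x_{t+1}^a-u\|^2,\qquad \beta_t=\frac{G^2}{2Hn}.$$

Thus $\rho=\frac{G^2}{2H}\log(eT)$, $\mu_0=0$ and $\mu=H/2$ are admissible. Apply Lemma 5 with $\Lambda=\frac{3G^2}{2H}\log(eT)$. ∎

### 4.2 Exp-concave losses

Let $\lambda=(\gamma D)^{-2}$, which is at least $G^2$, and set $A_{a-1}=\lambda I$. Consider the update

$$B_t=A_{t-1}+g_tg_t^\top,\qquad x_{t+1}^a=\Pi^{B_t}\big(x_t^a-\gamma^{-1}B_t^{-1}g_t\big),$$

where $\Pi^B$ projects onto $\mathcal D$ in the norm $\|x\|_B=\sqrt{x^\top Bx}$. ONS takes $A_t=B_t$. *Capped ONS* forms $A_t$ from $B_t$ by lowering every eigenvalue above $K_n=\lambda+G^2n/d$ to $K_n$.

**Theorem 6.** *For $\alpha$-exp-concave losses, FLH with $\zeta=\alpha$ satisfies*

$$R_T=O\big(d\log T+(d^2TV_T^2\log^2T)^{1/3}\big)\quad\text{with ONS},$$

$$R_T=O\big(d\log T+(dTV_T^2\log^2T)^{1/3}\big)\quad\text{with capped ONS}.$$

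*The implied constants depend only on $G$, $D$ and $\alpha$.*

**Proof.** Put $\Phi_t(u)=\frac\gamma2\|x_{t+1}^a-u\|_{A_t}^2$. The projection inequality and $A_t\preceq B_t$ give

$$\langle g_t,x_t^a-u\rangle-\frac\gamma2\langle g_t,x_t^a-u\rangle^2\le\Phi_{t-1}(u)-\Phi_t(u)+\frac{g_t^\top B_t^{-1}g_t}{2\gamma}.$$

By (1), this implies (P1). Also $\Phi_{a-1}\le1/(2\gamma)$.

Let $\tau_n=\operatorname{tr}(B_t-A_t)$, which is zero for ONS. Then

$$g_t^\top B_t^{-1}g_t\le\log\frac{\det B_t}{\det A_{t-1}}\le\log\frac{\det A_t}{\det A_{t-1}}+\frac{\tau_n}{K_n}.$$

We have $\lambda I\preceq A_t\preceq(\lambda+G^2n)I$. Hence the determinant terms sum to at most $d\log(1+T)$, and $\tau_1+\dots+\tau_n\le G^2n$ for every $n$. Since $1/K_n$ decreases, summation by parts gives

$$\sum_n\frac{\tau_n}{K_n}\le\sum_{n=1}^T\frac{G^2}{K_n}\le d\log(1+T).$$

So (P2) holds with $\rho=(1+2d\log(1+T))/(2\gamma)$. Condition (P3) holds with $\mu_0=\gamma\lambda/2$, and with $\mu=\gamma G^2/2$ for ONS or $\mu=\gamma G^2/(2d)$ for capped ONS.

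Lemma 5 gives both claims up to an extra term $O(V_T\sqrt{d\log T})$. If $V_T\le T/\sqrt d$, this term is $O((dTV_T^2\log^2T)^{1/3})$. Otherwise $(dTV_T^2)^{1/3}\ge T$, and the trivial bound $R_T\le GDT$ suffices. ∎

**Remark 7.** None of these algorithms needs to know $V_T$. For $V_T\le T/d^2$, the bound for capped ONS matches the lower bound of Li et al. (2026) up to logarithms. It also halves both logarithmic exponents in their upper bound, although their algorithm is faster because FLH keeps all its learners.

## 5 A lower bound for order-oblivious base learners

**Definition 8.** Base learners are *order-oblivious* if each $x_t^j$ is unchanged by permutations of $f_j,\dots,f_{t-1}$. The rule may otherwise depend arbitrarily on $j$, $t$, the horizon and the variation budget.

This includes every rule determined by the cumulative loss $\sum_{s=j}^{t-1}f_s$. FTL minimizes that loss, and has static regret $O(\log T)$ for strongly convex losses (Shalev-Shwartz and Kakade, 2008). EWOO plays the mean of the density on $\mathcal D$ proportional to $\exp(-\alpha\sum_sf_s)$, and has static regret $O(d\log T)$ for exp-concave losses (Hazan et al., 2007). FLH with either is SA, so the square-root upper bounds of Baby, Hasson and Wang apply.

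Our decision set is a cube intersected with a ball:

$$\mathcal D_0=\{x\in\mathbb R^3:\ \|x\|_\infty\le1,\ \|x\|\le\sqrt2\}.$$

**Theorem 9.** *Let $600/T\le V\le T$ and $0<\zeta\le1$. For any order-oblivious base learners on $\mathcal D_0$, there are losses $\frac12\|x-y_t\|^2$ with $\|y_t\|\le4$, and comparators with $V_T\le V$, for which FLH has*

$$R_T\ge\sqrt{TV}/1200.$$

These losses have $H=1$ and $G\le6$, so the learning rate $\zeta=1/36$ prescribed by Theorem 2 is covered. The proof starts from two nearby boundary points for which no single decision is a good compromise.

**Lemma 10.** *For $0<\epsilon\le1$ there are $z_\pm\in\mathcal D_0$ with $\|z_+-z_-\|=\sqrt2\epsilon$, and vectors $\nu_\pm$ of norm at most $1+\sqrt2$, such that $\sigma_\pm(x)=\langle\nu_\pm,z_\pm-x\rangle$ satisfy, on $\mathcal D_0$,*

$$\tfrac12\|x-z_\pm\|^2\le\sigma_\pm(x)\le6,\qquad\sigma_+(x)+\sigma_-(x)\ge\epsilon/3.$$

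Let $h:\mathbb Z\to\{+,-\}$ have period $2L$, with value $+$ on $1,\dots,L$ and $-$ on $L+1,\dots,2L$. Fix two losses $F_\pm$. A *random block* consists of $2L$ rounds. We draw $\phi$ uniformly modulo $2L$, independently of the past. Round $m$ of the block has sign $\xi_m=h(\phi+m)$, loss $F_{\xi_m}$ and comparator $z_{\xi_m}$.

A prediction $x$ *guesses* $+$ if $\sigma_+(x)\le\sigma_-(x)$, and $-$ otherwise. It makes a *mistake* if its guess differs from $\xi_m$. By Lemma 10, a mistake implies $\sigma_{\xi_m}(x)\ge\epsilon/6$.

**Lemma 11.** *Consider an order-oblivious learner started no later than the first round of a random block. Conditionally on the past, its expected number of mistakes in the block is at least $L/2$.*

**Proof of Theorem 9.** Put $L=\lceil\sqrt{3T/V}\rceil$ and $\epsilon=1/L$. For later use, we consider any two losses satisfying

$$\kappa\sigma_\pm(x)\le F_\pm(x)-F_\pm(z_\pm)\le2\kappa\sigma_\pm(x)\tag{2}$$

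for some $0<\kappa\le1$, and prove the bound $\kappa\sqrt{TV}/1200$. The squared losses with labels $z_\pm+\nu_\pm$ satisfy (2) with $\kappa=1$, since their excess loss is $\sigma_\pm(x)+\frac12\|x-z_\pm\|^2$.

Use $\lfloor T/(2L)\rfloor$ random blocks, and repeat the last loss and comparator in any remaining rounds. The sign changes at most three times per block, counting its first round. Hence

$$V_T\le3\sqrt2\,\epsilon\cdot\frac T{2L}\le\frac{3T}{L^2}\le V.$$

Every $\ell_t^j$ is nonnegative. Because $\sigma_\pm$ are affine, (2) and Jensen's inequality give

$$f_t(x_t)-f_t(z_t)\ge\frac12\sum_jv_t^j\ell_t^j\ge-\frac{\log Z_t}{2\zeta}\ge0.$$

Take a block $[a,b]$ other than the first, so that $a/b\ge1/2$. Let $M_j\le2L$ count the mistakes of $E^j$ in it. Use $-\log w\ge1-w$, apply Proposition 1(2), and keep only the trajectories without a jump:

$$R[a,b]\ge\frac1{2\zeta}\Big(1-\prod_{t=a}^bZ_t\Big)\ge\frac1{4\zeta}\sum_{j\le a}v_a^j\big(1-e^{-\zeta\kappa\epsilon M_j/6}\big)\ge\frac{\kappa\epsilon}{48}\sum_{j\le a}v_a^jM_j.$$

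The last step uses $1-e^{-s}\ge s/2$ on $[0,1]$. The weights $v_a$ are determined before the block, so Lemma 11 gives $\mathbb ER[a,b]\ge\kappa/96$.

Since $L\le3\sqrt{T/V}$ and $TV\ge600$, there are at least $\sqrt{TV}/6-2\ge\sqrt{TV}/12$ such blocks. Therefore $\mathbb ER_T\ge\kappa\sqrt{TV}/1152$, and some realization attains this value. ∎

## 6 Lower bounds on the dependence on dimension

Let $\delta=1/(4\sqrt d)$ and $\mathcal Q=[-\delta,\delta]^d$. In this section the losses are $1$-exp-concave with $G=2$, FLH uses $\zeta=1$, and $c,C>0$ are absolute constants. The two decision sets have dimensions $d+3$ and $d+1$, and diameters at most $3$ and $1$.

**Theorem 12.** *Let $Cd(\log T)/T\le V\le T/d^3$. For any order-oblivious base learners on $\mathcal D_0\times\mathcal Q$, there is an instance with $V_T\le V$ on which FLH has*

$$R_T\ge c\sqrt{dTV/\log T}.$$

**Theorem 13.** *Let $d\ge32\log(6T)$ and $C\sqrt{d/T}\le V\le T/d^{5/2}$. On $[-\frac14,\frac14]\times\mathcal Q$, run FLH with ONS tuned for $G=2$ and $D=\alpha=1$. There is an instance with $V_T\le V$ on which*

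$$R_T\ge c\,d^{2/3}T^{1/3}V^{2/3}.$$

Both proofs hide a fixed vector that a new learner has to estimate from scratch. Write decisions as $(x,u)$ with $u\in\mathcal Q$, and draw $\theta$ uniformly from $\{\pm\delta\}^d$. Time is divided into *epochs* of two phases.

1. In the *tracking phase*, the losses depend only on $x$, and $e^{-f_t}$ is affine. These losses and the $x$-part of the comparator are independent of $\theta$ and of the probes.
2. The *probe phase* has $n_0=64d^2$ rounds. Each draws $(i,y)\in\{1,\dots,d\}\times\{\pm1\}$, independently given $\theta$, with probability $p_\theta(i,y)=(1+y\theta_i)/(2d)$. Its loss is $-\log(1+yu_i)$.

The comparator always has $u=\theta$ and does not move during probes. Rounds after the last complete epoch have zero loss and a stationary comparator.

**Lemma 14.** *Let $d\ge32\log(6T)$, and let $[a,b]$ be a tracking phase. Suppose that*

- *(i) $\mathbb Ee^{-R[a,b]}\le1$;*
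- *(ii) with probability at least $5/6$, every $j\le a$ has $\sum_{t=a}^b\ell_t^j\ge d/4$.*

*Then $\mathbb ER[a,b+n_0]\ge d/16$.*

In both proofs the bound on $V_T$ holds for every realization, so it suffices to bound the expected regret.

**Proof of Theorem 12.** Let $k=\lceil32\log(6T)\rceil$ and $F_\pm=-\log(1-\sigma_\pm/24)$. These losses satisfy (2) with $\kappa=1/24$. If $d<k$, the proof of Theorem 9 gives regret $\Omega(\sqrt{TV})$, which is enough.

Assume $d\ge k$. Set $N_0=40\sqrt{dkT/V}\ge64d^2$. Let $N$ be the least multiple of $2k$ with $N\ge N_0$, so that $N\le2N_0$. Each tracking phase consists of $k$ random blocks, with $2L=N/k$ and $\epsilon=288d/N\le1$. There are at most $T/N$ epochs, so

$$V_T\le3\sqrt2\,k\epsilon T/N\le1600\,dkT/N^2\le V.$$

Condition (i) holds because $R[a,b]\ge0$. For (ii), fix $j\le a$. The fraction of mistakes of $E^j$ in each block lies in $[0,1]$ and has conditional mean at least $1/4$. By the Azuma–Hoeffding inequality, $E^j$ makes at least $N/8$ mistakes in the phase, except with probability $e^{-k/32}\le1/(6T)$. Each mistake costs at least $\epsilon/144$, for a total of $d/4$. A union bound gives (ii).

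An epoch has at most $4N_0$ rounds, so there are at least $\lfloor\sqrt{TV/(dk)}/160\rfloor\ge1$ epochs. Lemma 14 completes the proof. ∎

**Proof of Theorem 13.** Put

$$L=\big\lceil64(dT^2/V^2)^{1/3}\big\rceil\ge64d^2,\qquad\epsilon=\sqrt{8d/L}\le1/8.$$

A tracking phase has $1026L$ rounds with losses $-\log(1+y_tx)$. The signs $y_t$ are independent with mean $z_t$, which here denotes the first coordinate of the comparator. We set $z_t=\epsilon$ for the first $1025L$ rounds and $z_t=-\epsilon$ for the last $L$. Then $V_T\le4\epsilon T/(1026L)\le V$.

Condition (i) holds because $e^{-R[a,b]}$ is a likelihood ratio. For (ii), fix $j\le a$ and let $w_t$ be the first coordinate of the prediction of $E^j$. All gradients lie along coordinate axes, so the ONS matrix is diagonal and projection is coordinatewise clipping. Since $\gamma=1/16$, the increment of $w_t$ before clipping is

$$\Delta_t=-\frac{16g_t}{A+g_t^2},\qquad g_t=-\frac{y_t}{1+y_tw_t},$$

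where $A$ is the first diagonal entry of $A_{t-1}$. We have $4/5\le|g_t|\le4/3$. In the last $2L$ rounds of the phase, it follows that $A\ge512L$ and $|\Delta_t|\le1/(24L)$.

The conditional mean of $g_t$ is $(w_t-z_t)/(1-w_t^2)$. Thus, while $w_t\in[0,2\epsilon]$ in those rounds,

$$\big|\mathbb E[\Delta_t\mid\text{past}]\big|\le\frac{16}A\Big(3.2\,\epsilon+\frac{(4/3)^3}A\Big)\le\frac\epsilon{8L}.$$

Split the last $2L$ rounds into two windows of length $L$. Let $s$ be the first round of the first window with $|w_s-\epsilon|\le\epsilon/2$, if there is one. From $s$ until $w_t$ leaves $[0,2\epsilon]$ or the phase ends, the accumulated drift is at most $\epsilon/4$. By the maximal Azuma inequality, the martingale part stays below $\epsilon/4$ in absolute value, except with probability $2e^{-\epsilon^2L}=2e^{-8d}$. When it does, $w_t$ is never clipped and never leaves $[0,2\epsilon]$.

Outside that exceptional event, either $|w_t-\epsilon|>\epsilon/2$ throughout the first window, or $w_t\ge0$ throughout the second. In both cases,

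$$\sum_{t=a}^b(w_t-z_t)^2\ge\epsilon^2L/4=2d.$$

Next, $\mathbb E[e^{-\ell_t^j/2}\mid\text{past}]$ is the Hellinger affinity of two laws at total variation distance $|w_t-z_t|/2$. It is therefore at most $e^{-(w_t-z_t)^2/8}$. Markov's inequality for the resulting supermartingale gives, except with probability $e^{-d/8}$,

$$\sum_{t=a}^b\ell_t^j\ge\frac14\sum_{t=a}^b(w_t-z_t)^2-\frac d4.$$

As $T(2e^{-8d}+e^{-d/8})\le1/6$, condition (ii) follows. There are at least $\lfloor T/(1027L)\rfloor=\Omega((TV^2/d)^{1/3})$ epochs, and Lemma 14 applies to each. ∎

## 7 Conclusion

EWOO, ONS and capped ONS all have static regret $O(d\log T)$, yet they give FLH three different dynamic regret rates. The square-root bounds of Baby, Hasson and Wang are the right ones for order-oblivious base learners, while their own algorithms do polynomially better. Our lower bounds are specific to FLH with the stated learning rates, and they use particular decision sets. The exact logarithmic factors remain open.

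## Appendix A. Omitted Proofs

**Proof of Proposition 1.** The update can be written as $v_{t+1}^j=\frac t{t+1}v_t^je^{-\zeta\ell_t^j}/Z_t$. Since $v_a^a=1/a$,

$$1\ge\frac{v_b^ae^{-\zeta\ell_b^a}}{Z_b}=\frac1b\prod_{t=a}^b\frac{e^{-\zeta\ell_t^a}}{Z_t}.$$

Exp-concavity gives $\prod_{t=a}^bZ_t\le e^{-\zeta R[a,b]}$, which proves the first part.

For the second, induction on $t$ gives

$$v_t^j\prod_{s=a}^{t-1}Z_s=\mathbb E_J\Big[\mathbf 1\{J_t=j\}\exp\Big(-\zeta\sum_{s=a}^{t-1}\ell_s^{J_s}\Big)\Big].$$

Take $t=b$, multiply by $e^{-\zeta\ell_b^j}$ and sum over $j$. Finally, $\prod_{t=a+1}^b(1-1/t)=a/b$. ∎

**Proof of Lemma 4.** Choose $a\in\{r,\dots,b+1\}$ to maximize $R[a,b]$, with the empty sum equal to zero. Then $R[r,b]\le R[a,b]$, so we may assume $a\le b$. Maximality also gives

$$R[a,t]=R[a,b]-R[t+1,b]\ge0\qquad(a\le t\le b).$$

Using the potential of $E^a$, define

$$S_t=\zeta^{-1}\log T+\sum_{s=a}^t\ell_s^a+\sum_{s=t+1}^b\beta_s,\qquad\Psi_t=S_t+\Phi_t(z_t).$$

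Proposition 1(1) gives $S_t\ge R[a,t]\ge0$. By (P1), $\Psi_t\le S_{t-1}+\Phi_{t-1}(z_t)$. In particular $\Psi_a\le\Lambda$, by (P2).

For $t>a$, compare the plane vectors $\big(\sqrt{S_{t-1}},\sqrt{\Phi_{t-1}(u)}\big)$ at $u=z_t$ and $u=z_{t-1}$. The triangle inequality and (P3) give

$$\sqrt{\Psi_t}\le\sqrt{\Psi_{t-1}}+\sqrt{\mu_0+\mu(t-a)}\,\|z_t-z_{t-1}\|.$$

Sum over $t$ and use $R[a,b]\le S_b\le\Psi_b$. ∎

**Proof of Lemma 5.** If $V_T=0$, apply Lemma 4 to $[1,T]$. Otherwise let

$$N=\max\big\{(\mu TV_T^2/\Lambda)^{1/3},\ V_T\sqrt{\mu_0/\Lambda}\big\}.$$

Partition $[1,T]$ greedily into maximal bins $[r,b]$ with $b-r\le T/N$ and internal variation at most $V_T/N$. Every bin but the last either contains more than $T/N$ rounds, or has variation above $V_T/N$ once its outgoing step is included. There are thus at most $1+2N$ bins.

By the choice of $N$, we have $(\mu_0+\mu T/N)(V_T/N)^2\le2\Lambda$. Lemma 4 bounds the regret in each bin by $(1+\sqrt2)^2\Lambda\le6\Lambda$. Summing over the bins gives the claim. ∎

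**Proof of Lemma 10.** Let $r=\sqrt{2\epsilon-\epsilon^2}\in[\sqrt\epsilon,1]$, and set

$$z_+=(1,1-\epsilon,r),\quad z_-=(1-\epsilon,1,r),\quad\nu_+=z_++(1,0,0),\quad\nu_-=z_-+(0,1,0).$$

Write $x=(x_1,x_2,x_3)\in\mathcal D_0$. Then

$$\sigma_+(x)=1-x_1+\langle z_+,z_+-x\rangle,\qquad\sigma_-(x)=1-x_2+\langle z_-,z_--x\rangle.$$

Since $\|z_\pm\|^2=2\ge\|x\|^2$, we have $\frac12\|x-z_\pm\|^2\le\langle z_\pm,z_\pm-x\rangle\le4$. Together with $0\le1-x_i\le2$, this gives the first pair of bounds. Moreover,

$$2-x_1-x_2\ge\tfrac12(2-x_1^2-x_2^2)\ge\tfrac12x_3^2.$$

Hence $\sigma_+(x)+\sigma_-(x)\ge\frac12x_3^2+(x_3-r)^2\ge r^2/3\ge\epsilon/3$. ∎

**Proof of Lemma 11.** Fix a round $m$ of the block, and pair the shift $\phi$ with $\phi'=L+1-m-\phi$. This is a bijection modulo $2L$. The symmetry $h(L+1-s)=h(s)$ gives

$$h(\phi'+s)=h(\phi+m-s).$$

So $\phi'$ presents the first $m-1$ losses of the block in reverse order, and the learner makes the same guess in round $m$ under both shifts. The correct signs are $h(\phi+m)$ and $h(\phi)$, respectively. When they differ, one of the two guesses is wrong. Therefore

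$$2\,\mathbb P(\text{mistake in round }m)\ge\mathbb P\big(h(\phi+m)\ne h(\phi)\big).$$

For each $\phi$, exactly $L$ values of $m\in\{1,\dots,2L\}$ have $h(\phi+m)\ne h(\phi)$. Summing over $m$ proves the lemma. ∎

**Proof of Lemma 14.** Each $e^{-f_t}$ is affine and $\zeta=1$, so the regret of FLH in round $t$ equals $-\log Z_t$. By Proposition 1(2),

$$W:=e^{-R[a,b+n_0]}=\sum_{j\le b}m_jU_j,$$

where

$$m_j=\mathbb E_J\Big[\mathbf 1\{J_b=j\}\,e^{-\sum_{t=a}^b\ell_t^{J_t}}\Big],\qquad U_j=\mathbb E_J\Big[e^{-\sum_{t=b+1}^{b+n_0}\ell_t^{J_t}}\,\Big|\,J_b=j\Big].$$

Note that $\sum_jm_j=e^{-R[a,b]}$. On the event in (ii), $m_j\le v_a^je^{-d/4}$ for every $j\le a$.

Let $\omega$ be the sequence of probes in this epoch. In a probe round, a decision $u$ with excess loss $\ell$ has $e^{-\ell}=p_u(i,y)/p_\theta(i,y)$, and $p_u$ is a probability mass function. Hence

$$U_j=q_j(\omega)/p_\theta^{\otimes n_0}(\omega)$$

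for a probability mass function $q_j$ determined by $f_j,\dots,f_b$. Conditionally on $\theta$ and the history through round $b$, each $U_j$ has mean one. With (i), this gives $\mathbb EW\le1$.

Now let $a<j\le b$. Then $q_j$ depends only on tracking losses, so it is independent of $(\theta,\omega)$. We use a standard Hellinger estimate. If $\theta'$ is an independent copy of $\theta$, Cauchy–Schwarz gives

$$\big(\mathbb E\sqrt{U_j}\big)^2\le\sum_\omega\Big(\mathbb E_\theta\sqrt{p_\theta^{\otimes n_0}(\omega)}\Big)^2=\mathbb E_{\theta,\theta'}\Big(\sum_{i,y}\sqrt{p_\theta(i,y)p_{\theta'}(i,y)}\Big)^{n_0}.$$

If $\theta$ and $\theta'$ differ in $s$ coordinates, the inner sum equals

$$1-\frac sd\big(1-\sqrt{1-\delta^2}\big)\le1-\frac s{32d^2}.$$

Therefore $(\mathbb E\sqrt{U_j})^2\le\mathbb Ee^{-2s}=\big(\frac{1+e^{-2}}2\big)^d\le e^{-d/2}$. Markov's inequality gives $\mathbb P(U_j>e^{-d/4})\le e^{-d/8}$. By a union bound, with probability at least $5/6$ we have $U_j\le e^{-d/4}$ for all $a<j\le b$.

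When this event and the event in (ii) both occur,

$$W\le e^{-d/4}\Big(\sum_{j\le a}v_a^jU_j+e^{-R[a,b]}\Big).$$

The bracket has mean at most $2$, so it exceeds $12$ with probability at most $1/6$. Thus $W\le12e^{-d/4}$ with probability at least $1/2$. On the complement we use $-\log W\ge-W$. Since $d\ge32\log 6>36$,

$$\mathbb ER[a,b+n_0]=\mathbb E[-\log W]\ge\frac12\Big(\frac d4-\log12\Big)-1\ge\frac d{16}.\qquad∎$$
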